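\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\K}{\mathbb K}
\newcommand{\Syz}{\operatorname{Syz}}
\newcommand{\ass}{\mathrel{:=}}

\title{Doubly Exponential Invariant Ideals of Linear Loops with Hypergeometric Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial invariants of a loop form an ideal, which is usually represented by a basis. Humenberger, Jaroschek and Kov\'acs compute such a basis for extended P-solvable loops, where variables may be multiplied by the loop counter, by Gr\"obner basis elimination. We show that a doubly exponential cost is inherent in this task. It arises already for linear loops in which a single assignment adds variables and every other variable is just multiplied by a constant or by a linear polynomial in the counter. The invariants of these loops encode the syzygies of arbitrary polynomials. We construct such loops with $74r+49$ variables and constants of $O(r)$ bits for which, for all non-zero initial values, every basis of the invariant ideal contains more than $2^{2^r}$ polynomials of degree greater than $2^{2^r}$. For our class of loops, this matches the upper bound from elimination up to a constant factor in the top exponent. Deciding whether one variable of such a loop is a polynomial in the others is EXPSPACE-complete for non-zero rational initial values. The size bound concerns generators of the ideal, not equations that only define its zero set.
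\end{abstract}

\section{Introduction}
\subsection{Overview}

Automated verification of programs depends on loop invariants, and a complete invariant generator should return a finite description of all invariants of a given kind. For polynomial equations this description is a basis of the polynomial invariant ideal. Humenberger, Jaroschek and Kov\'acs~\cite{hjk} compute one for \emph{extended P-solvable loops}, whose variables are sums of hypergeometric sequences. They find closed forms and then eliminate auxiliary variables with Gr\"obner bases. Elimination is doubly exponential in general, but the systems that come from loops are very special and turned out to be easy in their experiments. One may therefore hope for a singly exponential method, at least for linear loops.

In this paper we show that there is no such method. It is enough to consider loops of the following shape, which we call \emph{single-sum loops}:
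\begin{equation}\label{eq:loop}
\begin{array}{ll}
\textbf{while}\ \text{true}\ \textbf{do}\\
\quad y\ass (n+1)\,y+u_1+\dots+u_M;\\
\quad u_i\ass \theta_i\,(n+2)\,u_i; & (1\le i\le M)\\
\quad w_i\ass \eta_i\,(n+1)\,w_i; & (1\le i\le M')\\
\quad x_i\ass \kappa_i\,x_i; & (1\le i\le M'')\\
\quad n\ass n+1;\\
\textbf{end while}
\end{array}
\end{equation}
Here $n$ is the loop counter and the \emph{constants} $\theta_i,\eta_i,\kappa_i$ are integers greater than $1$. Each iteration applies an invertible linear map to the variables other than $n$.

We prove that any basis of the invariant ideal of a suitable single-sum loop yields generators for the syzygies of any prescribed list of non-zero polynomials (Theorem~\ref{thm:syz}). From this we obtain loops whose invariant ideal needs doubly exponentially many generators of doubly exponential degree (Theorem~\ref{thm:main}). The bound holds for all non-zero initial values, including the symbolic ones used in~\cite{hjk}, and whether or not the counter may appear in invariants. Since it counts generators, a compact encoding of the individual polynomials does not help. If either the sum or the counter factors are removed from~\eqref{eq:loop}, a basis of singly exponential degree and cardinality exists.

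Section~\ref{sec:prelim} collects the algebraic facts we cite and fixes the programming model. Section~\ref{sec:upper} gives closed forms and upper bounds for single-sum loops. Section~\ref{sec:lower} contains the construction and the main lower bound. In Section~\ref{sec:red} we apply the construction to the detection of redundant variables, and Section~\ref{sec:concl} lists open questions.

\subsection{Related Work}

Complete invariant generation from closed forms goes back to~\cite{rck,kovacs}, and the algebraic relations among C-finite sequences are computed in~\cite{kz}. Degree and dimension estimates for P-solvable recurrences are given in~\cite{mx}. For linear loops with constant rational coefficients, equations that define the Zariski closure of the reachable states can be computed in polynomial space~\cite{aksv}. For arbitrary polynomial assignments, computing the invariant ideal is at least as hard as the Skolem problem~\cite{mmk}. With non-linear assignments large degrees are also easy to produce: repeated squaring gives $d=2^{2^r}$, and $v\ass\frac{n+d+1}{n+1}v$ has a polynomial closed form of degree $d$. We are not aware of an earlier doubly exponential lower bound for linear single-path loops.

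The source of doubly exponential growth in our examples is the semigroup presentation of Mayr and Meyer~\cite{mm}. It has been used to bound from below the degrees of syzygies~\cite{bs} and the cardinality of Gr\"obner bases~\cite{huynh}. The closest earlier idea is due to McCullough and Peeva~\cite{mp}, whose Rees-like algebras turn the syzygies of $f_1,\dots,f_k$ into generators of a prime ideal. Their parametrization has a separate coordinate for each $f_j$. A single-sum loop offers only one coordinate that is not a monomial, and its coefficients depend on the initial values. Our contribution is to show that this one coordinate suffices, whatever its non-zero coefficients are. Kayser~\cite{kayser} proves lower bounds for subalgebra membership, again with many generators that are not monomials. We use the upper bound from that paper in Section~\ref{sec:red}.

\section{Preliminaries}\label{sec:prelim}

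We first recall what we need about polynomial ideals and commutative semigroups, and then describe loops and their invariants.

\subsection{Syzygies and Commutative Semigroups}

Throughout, $\K$ is a field of characteristic zero, and a \emph{basis} of an ideal is a finite generating set. For $f_1,\dots,f_k\in\K[X]=\K[X_1,\dots,X_\ell]$, the module of \emph{syzygies} is
\[\Syz(f)=\{g\in\K[X]^k : g_1f_1+\dots+g_kf_k=0\}.\]
The \emph{support} of a polynomial is the set of monomials that occur in it. We use two standard upper bounds.
\begin{itemize}
\item[(S)] The ideal of algebraic relations among $q$ monomials with exponents at most $b$, where $b\ge2$, is generated by binomials of degree $(qb)^{O(q)}$. This is \cite[Theorem~4.7]{sturmfels} together with Hadamard's inequality.
\item[(D)] If an ideal in $q$ variables is generated in degree at most $d$, then its reduced Gr\"obner basis for any monomial order has degree at most $2(d^2/2+d)^{2^{q-1}}$~\cite{dube}.
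\end{itemize}

A \emph{presentation} consists of finitely many letters and relations $\lambda_j\equiv\rho_j$, $j=1,\dots,q$, between monomials in these letters. A \emph{derivation} repeatedly replaces a factor $\lambda_j$ by $\rho_j$ or a factor $\rho_j$ by $\lambda_j$. Two monomials are \emph{congruent}, written $\alpha\equiv\alpha'$, if a derivation joins them. For a polynomial $g$ in the letters, let $\Lambda_\alpha(g)$ be the sum of its coefficients at the monomials congruent to $\alpha$.

\begin{lemma}\label{lem:pres}
Let $E_1,\dots,E_q$ be new variables.
\begin{itemize}
\item[(a)] If $\alpha\equiv\alpha'$, then there are monomials $\varepsilon,\varepsilon'$ in the $E_j$ such that $\varepsilon\alpha-\varepsilon'\alpha'\in\langle E_1\lambda_1-\rho_1,\dots,E_q\lambda_q-\rho_q\rangle$.
\item[(b)] $\Lambda_\alpha$ vanishes on $\langle\lambda_1-\rho_1,\dots,\lambda_q-\rho_q\rangle$.
\end{itemize}
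\end{lemma}
\begin{proof}
For (a), take a derivation of length $t$ and follow it from $\varepsilon\alpha$, where $\varepsilon=(E_1\cdots E_q)^t$. A step from left to right uses up one factor $E_j$, and a step from right to left produces one, so every step is possible. For (b), the two terms of a monomial multiple of $\lambda_j-\rho_j$ are congruent and have opposite coefficients.
\end{proof}

\begin{theorem}[Mayr and Meyer~\cite{mm}]\label{thm:mm}
Let $r\ge1$ and $e=2^{2^r}$. In time polynomial in $r$ one can construct a presentation with $14r+8$ letters and $10r+4$ relations between monomials of degree at most $5$. It has distinct letters $S,F,C,B$ with the following properties.
\begin{itemize}
\item[(i)] $B$ occurs in only one relation. This relation has the form $\lambda\equiv\rho B$, where $B$ divides neither $\lambda$ nor $\rho$.
\item[(ii)] There is a derivation from $SC$ to $FCB^e$ that uses this relation only from left to right.
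\item[(iii)] $SC$ and $FCB^e$ are the only monomials that are congruent to $SC$ and divisible by $S$ or by $F$.
\end{itemize}
\end{theorem}

In the notation of~\cite{mm}, the four letters are $S,F,C_1,B_1$ of the top level, and the relation in (i) is $Q_2C_1fb_2\equiv Q_2C_1B_1fb_3$. The derivation in (ii) is the one that proves Lemma~6 there, and (iii) is Lemma~8.

\subsection{Programming Model}

As in~\cite{hjk}, a loop has no guard and no branches, its assignments are executed in order, and the counter $n$ starts at $0$. We write $v(n)$ for the value of a variable $v$ after $n$ iterations. The counter is not included when we count variables.

\emph{The initial values of all variables other than $n$ are assumed to be non-zero elements of $\K$.} This covers concrete values, for instance all equal to $1$. It also covers symbolic values, for which $\K$ is a field of rational functions with one indeterminate per variable.

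For a set $V$ of variables, which may contain $n$, let $I(V)\subseteq\K[V]$ be the ideal of polynomials that vanish after every number of iterations. By \emph{the invariant ideal} we mean $I(V)$ where $V$ is the set of all variables, with or without $n$. Our results hold for both choices. In~\cite{hjk}, sequences that differ in finitely many terms are identified. By Lemma~\ref{lem:indep} below, this makes no difference for our loops.

\section{Polynomial Invariants for Single-Sum Loops}\label{sec:upper}

In the loop~\eqref{eq:loop} we have
\[x_i(n)=x_i(0)\kappa_i^n,\qquad w_i(n)=w_i(0)\eta_i^n\,n!,\qquad u_i(n)=u_i(0)\theta_i^n\,(n+1)!.\]
The first assignment therefore increases $y(n)/n!$ by $\sum_i u_i(0)\theta_i^n$, and so
\begin{equation}\label{eq:y}
y(n)=n!\Bigl(c_0+\sum_{i=1}^M\frac{u_i(0)}{\theta_i-1}\,\theta_i^n\Bigr),\qquad c_0=y(0)-\sum_{i=1}^M\frac{u_i(0)}{\theta_i-1}.
\end{equation}
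All closed forms are polynomials in $n+1$, $n!$ and the sequences $p^n$ for primes $p$. In particular, single-sum loops are extended P-solvable.

\begin{lemma}\label{lem:indep}
No non-zero polynomial over $\K$ in $n+1$, $n!$ and the sequences $p^n$, $p$ prime, vanishes for all large $n$.
\end{lemma}
\begin{proof}
Distinct monomials give sequences $(n!)^a\theta^n(n+1)^b$ with distinct triples $(a,\theta,b)$. The lexicographically largest triple dominates as $n\to\infty$, which proves the claim for rational coefficients. The general case follows by expanding the coefficients in a basis of $\K$ over $\mathbb Q$.
\end{proof}

The first part of the next statement bounds the output of the method of~\cite{hjk}. The second shows that a doubly exponential example needs both the sum and the counter.

\begin{proposition}\label{prop:upper}
Consider a single-sum loop with $m$ variables and constants of at most $b$ bits, $b\ge2$.
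\begin{itemize}
\item[(a)] The invariant ideal has a basis of degree and cardinality $(mb)^{2^{O(m)}}$.
\item[(b)] If $M=0$, or if all factors $n+1$ and $n+2$ are deleted from~\eqref{eq:loop}, then it has a basis of degree and cardinality $(mb)^{O(m^2)}$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Following~\cite[Section~4.3]{hjk}, introduce one variable for $n!$ and one for the $n$th power of each constant. With the program variables and $n$, there are at most $2m+2$ variables. By Lemma~\ref{lem:indep}, the ideal of all relations among them is generated by the equations stating the closed forms, which have degree at most $3$, and by the relations among the powers. By (S), the latter are generated in degree $(mb)^{O(m)}$. Now apply (D) to an elimination order. The cardinality of a reduced Gr\"obner basis of degree $d$ is at most the number of monomials of degree at most $d$.

(b) If $M=0$, use $n+1$ in place of $n$ as a variable. All closed forms are then non-zero scalar multiples of monomials, and (S) applies. If the factors are deleted, then $y-\sum_iu_i/(\theta_i-1)$ is constant. This linear invariant eliminates $y$, and (S) applies to the other variables.
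\end{proof}

\section{Lower Bounds for Single-Sum Loops}\label{sec:lower}

\subsection{Definition of the Loops}

We want the one variable $y$ to carry $k$ polynomials $f_1,\dots,f_k$ at once. The construction rests on the observation that $g_1f_1+\dots+g_kf_k$ is the coefficient of $T^k$ in
\begin{equation}\label{eq:product}
\Bigl(\sum_{j=1}^k g_jT^{k-j}\Bigr)\Bigl(c_0+\sum_{j=1}^k f_jT^j\Bigr).
\end{equation}
We provide a program variable for every power of $T$ in this product except $T^k$. The product can then be expressed in these variables exactly when $g$ is a syzygy.

\begin{definition}\label{def:loop}
Let $\mathcal M=(\mathcal M_1,\dots,\mathcal M_k)$ be a list of non-empty finite sets of monomials in $X_1,\dots,X_\ell$. Let $p=(p_1,\dots,p_\ell)$ consist of the first $\ell$ primes greater than $5$, and put $\theta_{j,\mu}=2^j\mu(p)$ for $\mu\in\mathcal M_j$. The single-sum loop $L(\mathcal M)$ has the body
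\[
\begin{array}{ll}
y\ass(n+1)\,y+\sum_{j,\mu}u_{j,\mu};\\[2pt]
u_{j,\mu}\ass\theta_{j,\mu}\,(n+2)\,u_{j,\mu}; & (1\le j\le k,\ \mu\in\mathcal M_j)\\[2pt]
w_i\ass3\cdot2^i\,(n+1)\,w_i; & (0\le i<2k,\ i\ne k)\\[2pt]
a_j\ass3\cdot2^{k-j}\,a_j; & (1\le j\le k)\\[2pt]
x_i\ass p_i\,x_i; & (1\le i\le\ell)\\[2pt]
n\ass n+1.
\end{array}
\]
It has $\ell+3k+\sum_j|\mathcal M_j|$ variables. Given initial values, the \emph{associated polynomials} are
\[f_j=\sum_{\mu\in\mathcal M_j}c_{j,\mu}\,\mu,\qquad c_{j,\mu}=\frac{u_{j,\mu}(0)}{(\theta_{j,\mu}-1)\,\mu(x(0))}.\]
\end{definition}

The support of $f_j$ is exactly $\mathcal M_j$. Conversely, every list of non-zero polynomials is associated with such a loop: take their supports for $\mathcal M$, start $u_{j,\mu}$ at $(\theta_{j,\mu}-1)c_{j,\mu}$ and start the remaining variables at $1$.

Write $N,H,T,A,X_i$ for the sequences $n+1$, $n!$, $2^n$, $3^n$, $x_i(n)$. By Lemma~\ref{lem:indep} we may treat them as indeterminates. The closed forms become
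\begin{equation}\label{eq:closed}
\begin{aligned}
n&=N-1, & u_{j,\mu}&=(\theta_{j,\mu}-1)\,c_{j,\mu}\,NHT^j\mu,\\
x_i&=X_i, & w_i&=w_i(0)\,AHT^i,\\
a_j&=a_j(0)\,AT^{k-j},\qquad & y&=H\bigl(c_0+f_1T+\dots+f_kT^k\bigr).
\end{aligned}
\end{equation}
A polynomial is an invariant if and only if the substitution~\eqref{eq:closed} sends it to zero. From now on we identify $x_i$ with $X_i$.

\begin{example}
For $f_1=X_1$ and $f_2=X_2$ we have $p=(7,11)$, and the two summands have the constants $14$ and $44$. Start them at $13$ and $43$, start $y$ at $2$ and the other variables at $1$. Then $y(n)=n!\,(14^n+44^n)$. The syzygy $(X_2,-X_1)$ gives the invariant
\[(x_2a_1-x_1a_2)\,y+x_1^2w_1-x_2^2w_3,\]
which expresses the identity $(66^n-21^n)(14^n+44^n)=2904^n-294^n$.
\end{example}

\subsection{Recovering Syzygies from Invariants}

Let $P$ be a polynomial in the variables of $L(\mathcal M)$ and $n$. Denote by $\bar P$ the result of setting $n=-1$ and all $u_{j,\mu}=0$. We view $\bar P$ as a polynomial in $a,w,y$ over $\K[X]$ and define $\sigma(P)\in\K[X]^k$ by
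\[\sigma(P)_j=a_j(0)\cdot(\text{coefficient of $a_jy$ in $\bar P$}).\]
Every non-zero component of $\sigma(P)$ has degree at most $\deg P-2$.

\begin{theorem}\label{thm:syz}
Fix non-zero initial values for $L(\mathcal M)$, with associated polynomials $f_1,\dots,f_k$. Let $V$ be a set of variables that contains $y$ and all $x_i,a_j,w_i$. If $P_1,\dots,P_t$ is a basis of $I(V)$, then $\sigma(P_1),\dots,\sigma(P_t)$ generate $\Syz(f)$.
\end{theorem}
\begin{proof}
Let $P$ be an invariant. Setting $N=0$ in~\eqref{eq:closed} shows that $\bar P$ is an invariant as well. Give $x_i,a_j,y,w_i$ the bidegrees $(0,0),(1,0),(0,1),(1,1)$. These are the degrees of their closed forms in $(A,H)$, so every bihomogeneous component of $\bar P$ is an invariant.

The components of bidegree $(0,0)$, $(1,0)$ and $(0,1)$ are zero. Indeed, the $X_i$ are algebraically independent, the closed forms of the $a_j$ are linearly independent over $\K[X]$, and the closed form of $y$ is not zero.

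With $g=\sigma(P)$, the component of bidegree $(1,1)$ has the form
\begin{equation}\label{eq:11}
\sum_{j=1}^k g_j\,\frac{a_j}{a_j(0)}\,y-\sum_{i\ne k}h_i\,\frac{w_i}{w_i(0)},\qquad h_i\in\K[X].
\end{equation}
By~\eqref{eq:closed}, a polynomial of this form is an invariant if and only if the product~\eqref{eq:product} equals $\sum_{i\ne k}h_iT^i$. Comparing coefficients of $T^k$ gives $\sigma(P)\in\Syz(f)$. Conversely, let $g\in\Syz(f)$. Then~\eqref{eq:product} has degree less than $2k$ in $T$ and no term $T^k$, so its coefficients define suitable $h_i$. Thus $\sigma$ maps $I(V)$ onto $\Syz(f)$.

Finally, let $Q$ be any polynomial, and let $Q^0\in\K[X]$ be the component of $\bar Q$ of bidegree $(0,0)$. As the three lower components of $\bar P$ vanish, we have $\sigma(QP)=Q^0\sigma(P)$. Hence $\sigma(\sum_iQ_iP_i)=\sum_iQ_i^0\sigma(P_i)$, which proves the claim.
\end{proof}

An invariant generator for single-sum loops is therefore a general-purpose algorithm for syzygies.

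\subsection{The Size of the Invariant Ideal}

The initial values control the coefficients of the associated polynomials. We thus need supports that force many syzygies for \emph{every} choice of non-zero coefficients.

Fix $r\ge1$ and $e=2^{2^r}$. In the presentation of Theorem~\ref{thm:mm}, replace the letter $B$ by four letters $Y_1,Y_2,Z_1,Z_2$, and replace the relation $\lambda\equiv\rho B$ by
\begin{equation}\label{eq:split}
\lambda Z_1\approx\rho Y_1,\qquad \lambda Z_2\approx\rho Y_2.
\end{equation}
We write $\approx$ for the congruence of the new presentation and keep $\equiv$ for the old one. Let $\lambda_j\approx\rho_j$, $j=1,\dots,q$, be all relations of the new presentation, so that $q=10r+5$. With new variables $E_1,\dots,E_q$ and $k=q+2$, put
\begin{equation}\label{eq:f}
f_j=E_j\lambda_j-\rho_j\quad(1\le j\le q),\qquad f_{k-1}=S,\qquad f_k=FC.
\end{equation}

\begin{lemma}\label{lem:class}
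If $a+b<e$, then $\alpha=FCY_1^aY_2^b$ is the only monomial in its $\approx$-class that is divisible by $S$ or by $F$.
\end{lemma}
\begin{proof}
Let $\varphi$ send $Y_1,Y_2$ to $B$ and $Z_1,Z_2$ to $1$, and fix the other letters. It maps the new relations to the old ones. Suppose that $\nu\approx\alpha$ and that $\nu$ is divisible by $S$ or $F$. Then
\[\varphi(\nu)B^{e-a-b}\equiv FCB^e\equiv SC.\]
The left-hand side is divisible by $B$, so it equals $FCB^e$ by Theorem~\ref{thm:mm}(iii). It follows that
\[\nu=FC\,Y_1^{a'}Y_2^{b'}Z_1^{a''}Z_2^{b''}\quad\text{with}\quad a'+b'=a+b.\]
All relations preserve the total degree in $Y_1,Z_1$ and the total degree in $Y_2,Z_2$. Hence $a'+a''=a$ and $b'+b''=b$. This gives $a''=b''=0$ and $\nu=\alpha$.
\end{proof}

\begin{lemma}\label{lem:many}
Let $f_1,\dots,f_k$ be any polynomials with the same supports as those in~\eqref{eq:f}. Every generating set of $\Syz(f)$ has at least $e+1$ elements whose last component has degree at least $e$.
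\end{lemma}
\begin{proof}
Multiplying the $f_j$ and the variables by non-zero constants does not affect the claim. Since $E_j$ occurs in only one term of one polynomial, we may assume that the $f_j$ are exactly those in~\eqref{eq:f}.

The last components of the syzygies form the ideal
\[J=\{g : g\cdot FC\in\langle f_1,\dots,f_{k-1}\rangle\}.\]
Let $\pi$ be the homomorphism onto $\K[Y_1,Y_2]$ that fixes $Y_1,Y_2$, sends each $E_j$ to $1$ and sends all other variables to $0$. We show that
\begin{equation}\label{eq:power}
\pi(J)=\langle Y_1,Y_2\rangle^e.
\end{equation}

First let $a+b=e$. Read the derivation of Theorem~\ref{thm:mm}(ii) backwards. It removes a factor $B$ exactly $e$ times and never creates one. Using the first relation of~\eqref{eq:split} for $a$ of these steps and the second for the others, we obtain
\[FCY_1^aY_2^b\approx SCZ_1^aZ_2^b.\]
The right-hand side is a multiple of $f_{k-1}$. By Lemma~\ref{lem:pres}(a), $\varepsilon Y_1^aY_2^b\in J$ for some monomial $\varepsilon$ in the $E_j$. Therefore $Y_1^aY_2^b\in\pi(J)$.

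Now let $a+b<e$ and $g\in J$. Let $\tilde g$ be obtained from $g$ by setting all $E_j=1$. Then $\tilde g\cdot FC$ lies in the ideal generated by $S$ and the $\lambda_j-\rho_j$. Put $\alpha=FCY_1^aY_2^b$ and consider $\Lambda_\alpha$ for the congruence $\approx$. It vanishes on this ideal by Lemmas~\ref{lem:pres}(b) and~\ref{lem:class}. By Lemma~\ref{lem:class} again, $\Lambda_\alpha(\tilde g\cdot FC)$ is the coefficient of $Y_1^aY_2^b$ in $\tilde g$, which is also its coefficient in $\pi(g)$. So $\pi(g)$ has no term of degree less than $e$, and~\eqref{eq:power} follows.

Consequently, the images under $\pi$ of the last components of any generating set of $\Syz(f)$ generate $\langle Y_1,Y_2\rangle^e$. Their parts of degree $e$ must span the space of binary forms of degree $e$, which has dimension $e+1$. Since $\pi$ does not increase degrees, the lemma is proved.
\end{proof}

\begin{theorem}\label{thm:main}
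For every $r\ge1$ there is a single-sum loop with $74r+49$ variables and constants of $O(r)$ bits, constructible in time polynomial in $r$, with the following property. For all non-zero initial values, every basis of the invariant ideal, with or without the counter, contains more than $2^{2^r}$ polynomials of degree greater than $2^{2^r}$. The same holds if the summands $u_i$ are excluded from the invariants.
\end{theorem}
\begin{proof}
Let $\mathcal M$ be the list of supports in~\eqref{eq:f}. There are $k=10r+7$ polynomials with $20r+12$ terms in total, in $\ell=(14r+11)+(10r+5)$ variables. So $L(\mathcal M)$ has
\[(24r+16)+3(10r+7)+(20r+12)=74r+49\]
variables. The monomials in~\eqref{eq:f} have bounded degree, and hence the constants have $O(r)$ bits. By Theorem~\ref{thm:syz}, $\sigma$ maps any basis to a generating set of the syzygies of the associated polynomials. By Lemma~\ref{lem:many}, at least $e+1$ elements of the basis have degree at least $e+2$.
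\end{proof}

Together with Proposition~\ref{prop:upper}(a), this determines the worst case. For single-sum loops with $m$ variables and constants of $O(m)$ bits, both the degree and the cardinality required of a basis are $2^{2^{\Theta(m)}}$.

\begin{remark}
If rational coefficients are allowed, as they are in~\cite{hjk}, then $y$ can be a plain running sum. Put $\theta_{j,\mu}=5\cdot2^j\mu(p)$ and replace the first three lines of $L(\mathcal M)$ by
\[y\ass y+\sum u_{j,\mu};\qquad u_{j,\mu}\ass\theta_{j,\mu}\,\frac{n+2}{n+1}\,u_{j,\mu};\qquad w_i\ass15\cdot2^i\,w_i.\]
We have
\[\sum_{i<n}(i+1)\theta^i=\frac{(n+1)\theta^n}{\theta-1}-\frac{\theta^{n+1}-1}{(\theta-1)^2}.\]
Subtract $\sum u_{j,\mu}/(\theta_{j,\mu}-1)$ and a suitable constant from $y$. After this affine change of coordinates, the closed forms are as in~\eqref{eq:closed} with $H=5^n$, $c_0=0$ and other non-zero scalars. The bound of Theorem~\ref{thm:main} for the invariant ideal therefore holds for this loop too, although all its variables are C-finite.
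\end{remark}

\section{Redundant Variables}\label{sec:red}

One use of closed forms mentioned in~\cite{hjk} is to find variables that need not be updated inside the loop. We call a variable $z$ \emph{redundant} if $z-P$ is an invariant for some polynomial $P$ in the counter and the other variables. This question has a one-bit answer, so its cost cannot be blamed on the size of the output.

\begin{theorem}\label{thm:red}
\leavevmode
\begin{itemize}
\item[(a)] Deciding whether a given variable of a single-sum loop with non-zero rational initial values is redundant is EXPSPACE-complete. The problem is EXPSPACE-hard also if all initial values are $1$, and if they are all symbolic.
\item[(b)] For every $r\ge1$ there is a single-sum loop with $O(r)$ variables and constants of $O(r)$ bits in which, for all non-zero initial values, a variable $z$ is redundant and every polynomial $P$ that witnesses this has degree greater than $2^{2^r}$.
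\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:indep}, a variable is redundant if and only if its closed form lies in the algebra generated by the other closed forms and $n$. After factoring the constants, this is an instance of subalgebra membership of polynomial size in a polynomial ring over $\mathbb Q$. That problem is in EXPSPACE~\cite{kayser}.

For hardness we use the coverability problem for commutative semigroups, which is EXPSPACE-complete~\cite{mm,km}. Its input is a presentation $\lambda_j\equiv\rho_j$, $j=1,\dots,q$, and two monomials $\alpha,\beta$. The question is whether $\alpha$ is congruent to a multiple of $\beta$. We may assume that exponents are written in unary, since binary exponents can be removed by repeated squaring with new letters. Put $k=2q+1$ and, with new variables $E_j,E_j'$,
\begin{equation}\label{eq:cover}
f_j=E_j\lambda_j-\rho_j,\qquad f_{q+j}=E_jE_j'-1\qquad(1\le j\le q),\qquad f_k=\beta.
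\end{equation}
Let $\mathcal M$ be the list of their supports. Add to $L(\mathcal M)$, before the counter is incremented, the assignment
\[z\ass3\cdot2^k\alpha(p)\,(n+1)\,z.\]
The resulting single-sum loop can be constructed in polynomial time. The closed form of $z$ is $\gamma AHT^k\alpha$ with $\gamma\in\K\setminus\{0\}$.

Let $f_1,\dots,f_k$ now denote the associated polynomials. If $z-P$ is an invariant, set $N=0$ and compare the coefficients of $AHT^k$ as in the proof of Theorem~\ref{thm:syz}. This gives
\begin{equation}\label{eq:member}
\gamma\alpha=g_1f_1+\dots+g_kf_k
\end{equation}
with $g=\sigma(P)$. Conversely, if some $g$ satisfies~\eqref{eq:member}, let $h_i$ be the coefficient of $T^i$ in~\eqref{eq:product}. Then~\eqref{eq:11} has the same closed form as $z$. So $z$ is redundant if and only if $\alpha\in\langle f_1,\dots,f_k\rangle$.

Rescaling first the $E_j$, then the $E_j'$, and then the polynomials changes neither this membership nor any degree. We may therefore assume that the $f_j$ are exactly those in~\eqref{eq:cover}, whatever the initial values are.

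If $\alpha$ is congruent to a multiple of $\beta$, then $\varepsilon\alpha\in\langle f_1,\dots,f_k\rangle$ for a monomial $\varepsilon$ in the $E_j$, by Lemma~\ref{lem:pres}(a). The $E_j$ are units modulo this ideal, so it contains $\alpha$. Conversely, suppose that~\eqref{eq:member} holds. Set all $E_j=E_j'=1$, write $\tilde g_k$ for the image of $g_k$, and apply $\Lambda_\alpha$. By Lemma~\ref{lem:pres}(b) we get $\Lambda_\alpha(\tilde g_k\beta)=\gamma\ne0$. Hence some monomial of $\tilde g_k\beta$ is congruent to $\alpha$. This proves (a).

For (b), use the presentation of Theorem~\ref{thm:mm} with $\alpha=SC$ and $\beta=F$. By property (ii), $z$ is redundant. By property (iii), the monomial just found in $\tilde g_kF$ is $FCB^e$. Thus $\deg P\ge\deg g_k>e$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

A single sum of hypergeometric variables is enough to embed arbitrary syzygy computations into invariant generation. As a result, no algorithm that lists a basis of the invariant ideal of every extended P-solvable loop can avoid doubly exponential time, even on linear loops with symbolic initial values.

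A substantial worst-case improvement of~\cite{hjk} must therefore change what is computed, and there is room for that. Theorem~\ref{thm:main} does not apply to equations that only define the same zero set, which are the output of~\cite{aksv}. Nor does it apply if all variables are kept and division by $n+1$ is allowed. By~\eqref{eq:y},
\[(n+1)\,y(n)-\sum_i\frac{u_i(n)}{\theta_i-1}=c_0\,(n+1)!,\]
so $y$ can then be exchanged for a coordinate with a monomial closed form, and (S) applies. It would be useful to know the exact complexity of these weaker outputs for all linear extended P-solvable loops. Two further questions are the best constant in the top exponent, which we have not tried to optimize, and the complexity of checking that a given set of invariants is already a basis.

\end{document}
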